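\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\scU}{\mathcal{U}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\xb}{\bar{\boldsymbol{x}}}
\newcommand{\CB}{\mathrm{CB}}
\newcommand{\HD}{\mathrm{HD}}
\newcommand{\hN}{\widehat{N}}

\title{A Short Proof of the Regret Bound for\\
Context-Dependent Clustering of Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of
\citet{cab}, a deterministic regret bound for their context-dependent
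clustering algorithm CAB. The proof takes less than a page and uses no
auxiliary lemmas. It never analyzes a wrongly estimated neighborhood,
and it sums the regret with one determinant bound and one application
of the Cauchy--Schwarz inequality. It also gives a stronger result
under the same hypotheses. The original bound multiplies the hardness
of the data by $9cn\,\alpha(T)$, where $n$ is the number of users, $c$
bounds the number of items per round, and $\alpha$ is the exploration
parameter. We replace this factor by $2$, and show that no smaller
constant is possible.
\end{abstract}

\section{Introduction}

A recommender system learns faster if the feedback of one user can be
reused for others with the same taste. Who shares a user's taste may
depend on the item: two people can agree about one film and disagree
about the next. The CAB algorithm of \citet{cab} addresses this in the
linear bandit framework. For each available item it estimates which
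users agree with the current one, and it uses these neighborhoods both
to recommend and to share feedback.

The main guarantee for CAB \citep[Theorem~1]{cab} has two terms. One is
proportional to a waiting time, called the hardness of the data. The
other is a square-root term that decreases as the true neighborhoods
grow. Much of the original proof is spent on rounds in which the
estimated neighborhoods are wrong. It compares averaged weight vectors
and confidence bounds across four sets of users (the true and estimated
neighborhoods of the best and the chosen item), and then counts the
resulting error terms by a union bound over users and items.

In this paper we show that this work can be dropped. The hardness
bounds the \emph{last} round in which a neighborhood can be wrong, so
it is enough to discard an initial segment of rounds, at a cost of $2$
each. After that, the score of an item is an average of right endpoints
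of intervals that all contain its true expected payoff, and the
instantaneous regret is bounded in one line. We then sum directly over
all updates of all users, where the original proof applies
Cauchy--Schwarz first within each user and then across users. The
discarded steps were also the source of the factor $cn\,\alpha(T)$ in
front of the hardness, which disappears with them.

\subsection{Related Work}

The model, the algorithm and the hardness measure are due to
\citet{cab}, whose proof is the only earlier one of this theorem that
we know of. (We follow the numbering of the arXiv version.) Two facts
that we reprove come from that proof: large eigenvalues force small
confidence bounds, and small confidence bounds force correct
neighborhoods and updates (their Lemma~5 and Remark~2). Their Lemma~4
and their union bound are not needed here.

The closest other analysis is that of \citet{lk}. They prove the same
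criterion for correct neighborhoods, and charge $2$ to each round in
which it is not guaranteed. Their algorithm does not share updates,
their data are stochastic, and their leading term scales as
$\sqrt{nT}$, so their result does not give the theorem considered here.
Separating an initial phase from a phase with correct clusters is also
the usual approach in the context-independent model of \citet{glz};
see, e.g., \citet{lz}, \citet{lcll} and \citet{lldl}. Neighborhoods
defined by intersecting confidence intervals appear in collaborative
mean estimation as well \citep[e.g.,][]{st}. Our determinant
computation is the standard elliptical potential argument (\citealp{dhk};
\citealp[Lemma~11]{aps}), which we include in full. The individual
tools are therefore known. Our contribution is the shorter route to the
theorem and the sharper bound that it yields.

\section{Notation and Preliminaries}

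Each user $j \in \scU = \{1,\ldots,n\}$ has an unknown unit vector
$\bu_j \in \R^d$. In round $t = 1,\ldots,T$, the learner is shown a
user $i_t$ and a set $C_t = \{\bx_{t,1},\ldots,\bx_{t,c_t}\}$ of items,
which are vectors in $\R^d$ of norm at most $1$. It selects
$\xb_t \in C_t$ and sees a payoff $y_t \in [-1,1]$ with conditional
mean $\bu_{i_t}^\top\xb_t$. Our statements concern a single run, so the
distribution of the payoffs plays no role. If $\bx_t^*$ maximizes
$\bu_{i_t}^\top\bx$ over $C_t$, the regret of round $t$ is
\[
r_t = \bu_{i_t}^\top\bx_t^* - \bu_{i_t}^\top\xb_t \in [0,2].
\]

The \emph{true neighborhood} of user $i$ for item $\bx$ is
$N_i(\bx) = \{j \in \scU : \bu_j^\top\bx = \bu_i^\top\bx\}$. We
abbreviate $N_t = N_{i_t}(\xb_t)$. For $\gamma > 0$, the
\emph{$\gamma$-gap assumption} says that any two expected payoffs
$\bu_i^\top\bx$ and $\bu_j^\top\bx$ of the same item are either equal
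or at least $\gamma$ apart. We need it only for items in
$C_1 \cup \cdots \cup C_T$.

We write $\log$ for the natural logarithm. The relations $A \succeq B$
and $A \succ B$ mean that $A-B$ is positive semidefinite and positive
definite, respectively.

\section{The Context-Aware Bandit Algorithm}

CAB takes as input $\gamma$ and a nondecreasing exploration function
$\alpha(\cdot) > 0$. For each user $j$ it stores a matrix $M_{j,t}$ and
a vector $\bb_{j,t}$. These define a proxy for $\bu_j$ and a confidence
bound:\footnote{It makes no difference whether round $t$ uses
$\alpha(t-1)$ or $\alpha(t)$. Like the original proof, ours uses only
that this multiplier is at most $\alpha(T)$.}
\[
\bw_{j,t} = M_{j,t}^{-1}\bb_{j,t},
\qquad
\CB_{j,t}(\bx) = \alpha(t)\sqrt{\bx^\top M_{j,t}^{-1}\bx}.
\]
Algorithm~\ref{alg:cab} states CAB in terms of the confidence intervals
available at the start of round $t$,
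\[
J_{j,t}(\bx) =
\bigl[\,\bw_{j,t-1}^\top\bx - \CB_{j,t-1}(\bx),\ \
\bw_{j,t-1}^\top\bx + \CB_{j,t-1}(\bx)\,\bigr].
\]

\begin{algorithm}[ht]
\caption{CAB \citep{cab}, written with intervals}
\label{alg:cab}
\begin{algorithmic}[1]
\STATE Start from $M_{j,0} = I$ and $\bb_{j,0} = \boldsymbol{0}$ for
all $j \in \scU$.
\FOR{$t = 1,\ldots,T$}
\STATE Receive $i_t$ and $C_t$.
\STATE For $\bx \in C_t$, let
$\hN_t(\bx) = \{j \in \scU : J_{j,t}(\bx) \cap J_{i_t,t}(\bx) \neq \emptyset\}$.
\STATE For $\bx \in C_t$, let the score $S_t(\bx)$ be the average right
endpoint of $J_{j,t}(\bx)$ over $j \in \hN_t(\bx)$.
\STATE Recommend an item $\xb_t \in C_t$ of largest score, and observe
$y_t$.
\STATE If $\CB_{i_t,t-1}(\xb_t) \geq \gamma/4$, let $A_t = \{i_t\}$.\\
Otherwise let
$A_t = \{j \in \hN_t(\xb_t) : \CB_{j,t-1}(\xb_t) < \gamma/4\}$.
\STATE For $j \in A_t$, set $M_{j,t} = M_{j,t-1} + \xb_t\xb_t^\top$ and
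$\bb_{j,t} = \bb_{j,t-1} + y_t\xb_t$.\\
Leave all other users unchanged.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Item Recommendation.}
Two closed intervals meet exactly when the distance between their
centers is at most the sum of their radii, so step~4 is the original
neighborhood test. By linearity, $S_t(\bx)$ is the prediction of the
averaged proxy plus the averaged confidence bound, so step~6 is the
original selection rule. Ties may be broken arbitrarily.

\medskip
\noindent\textbf{Proxy Updates.}
The users updated in round $t$ form the set $A_t$. Both cases of step~7
give $i_t \in A_t$, so \emph{the served user is always updated}. An
update adds a positive semidefinite matrix of norm at most $1$, so
\begin{equation}\label{e:range}
I \preceq M_{j,t} \preceq (1+t)\,I .
\end{equation}

\section{Regret Analysis}

The \emph{hardness} $\HD(\{i_t,C_t\}_{t=1}^T,\eta)$ at level $\eta > 0$
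is the largest $t \in \{1,\ldots,T\}$ for which some user $j$ and some
choice of item indices $k_1,\ldots,k_t$ satisfy
\[
\lambda_{\min}\Bigl(I + \sum_{s \leq t\,:\,i_s = j}
\bx_{s,k_s}\bx_{s,k_s}^\top\Bigr) \leq \eta ,
\]
where $\lambda_{\min}$ is the smallest eigenvalue. If there is no such
$t$, we set the hardness to $0$. Our main result is the following.
Proofs are in Appendix~\ref{a:proofs}.

\begin{theorem}\label{t:main}
Consider a run of CAB on any sequence $\{i_t,C_t\}_{t=1}^T$. Suppose
that the $\gamma$-gap assumption holds, and that
\begin{equation}\label{e:conf}
|\bu_j^\top\bx - \bw_{j,t}^\top\bx| \leq \CB_{j,t}(\bx)
\qquad\text{for all } j \in \scU,\ \bx \in \R^d,\ 0 \leq t < T .
\end{equation}
Let $H = \HD\bigl(\{i_t,C_t\}_{t=1}^T,\ 16\,\alpha^2(T)/\gamma^2\bigr)$.
Then
\[
\sum_{t=1}^T r_t \;\leq\; 2(H+1) +
2\,\alpha(T)\sqrt{d\,\log_2(1+T)\sum_{t=1}^T \frac{n}{|N_t|}} .
\]
\end{theorem}

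These are the hypotheses of \citet{cab}, except that no bound on $c_t$
is required. Comparing constants gives their theorem in its original
form.

\begin{corollary}[Theorem 1 of Gentile et al.]\label{c:orig}
Under the hypotheses of Theorem~\ref{t:main}, let $c_t \leq c$ for all
$t$. Then, provided $(T,H) \neq (1,0)$,\footnote{This proviso loses
nothing. If $T = 1$ and $H = 0$, the original definition of hardness is
a maximum over the empty set. Reading it as $0$ would make the bound
assert zero regret in the first round, which fails for $n = d = 1$,
$C_1 = \{-1,1\}$, $\alpha \equiv 1$, $\gamma = 4$ and one of the two
signs of $u_1$. Theorem~\ref{t:main} holds in this case too.}
\[
\sum_{t=1}^T r_t \;\leq\; 9\,\alpha(T)\Biggl(c\,n\,H +
\sqrt{d\,\log T\sum_{t=1}^T \frac{n}{|N_{i_t}(\xb_t)|}}\Biggr).
\]
\end{corollary}

\begin{remark}
If $n = 1$ and $\gamma > 4\alpha(T)$, then $H = 0$ and CAB is the usual
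optimistic linear bandit algorithm. So any proof of
Corollary~\ref{c:orig} also proves the regret bound of that algorithm
from its confidence ellipsoids. Our proof adds little to the standard
argument for this special case: one eigenvalue inequality, one
observation on intervals, and the weights $1/|N_t|$.
\end{remark}

\begin{remark}
For stochastic data, \citet[Corollary~1]{cab} substitute three
probabilistic lemmas into their theorem. The same substitution into
Theorem~\ref{t:main} reduces the factor $c\,n^2d^{3/2}$ in their
additive term to $nd$. We do not reprove those lemmas, and nothing else
in this paper relies on them.
\end{remark}

\noindent\textbf{Tightness of the hardness term.}
The coefficient $2$ of $H$ in Theorem~\ref{t:main} cannot be lowered.
For each $\epsilon \in (0,1)$, Appendix~\ref{a:tight} gives an instance
on which $H = T$ and CAB has regret $(2-\epsilon)T$, while the other
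terms of the bound are $O(\sqrt{T\log T})$.

\section{Conclusions and Further Research}

The regret bound for CAB follows from the standard linear bandit
argument once the first $H+1$ rounds are set aside, and this gives the
best possible coefficient of $H$. The hardness itself can be large,
since one user who is never served can make it equal to $T$.
Appendix~\ref{a:tight} shows that such a user can really mislead CAB.
It would be interesting to know how far the dependence on $H$ can be
reduced by leaving uncertain neighbors out of the score, as CAB already
leaves them out of the update.

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{aps}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits.
In \emph{NIPS}, 2011.

\bibitem[Dani et~al.(2008)]{dhk}
V.~Dani, T.~P. Hayes, and S.~M. Kakade.
Stochastic linear optimization under bandit feedback.
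In \emph{COLT}, 2008.

\bibitem[Gentile et~al.(2014)]{glz}
C.~Gentile, S.~Li, and G.~Zappella.
Online clustering of bandits.
In \emph{ICML}, 2014. arXiv:1401.8257.

\bibitem[Gentile et~al.(2017)]{cab}
C.~Gentile, S.~Li, P.~Kar, A.~Karatzoglou, G.~Zappella, and E.~Etrue.
On context-dependent clustering of bandits.
In \emph{ICML}, PMLR 70:1253--1262, 2017. arXiv:1608.03544.

\bibitem[Li and Kar(2015)]{lk}
S.~Li and P.~Kar.
Context-aware bandits.
arXiv:1510.03164, 2015.

\bibitem[Li and Zhang(2018)]{lz}
S.~Li and S.~Zhang.
Online clustering of contextual cascading bandits.
In \emph{AAAI}, 2018. arXiv:1711.08594.

\bibitem[Li et~al.(2019)]{lcll}
S.~Li, W.~Chen, S.~Li, and K.-S. Leung.
Improved algorithm on online clustering of bandits.
In \emph{IJCAI}, 2019. arXiv:1902.09162.

\bibitem[Li et~al.(2025)]{lldl}
Z.~Li, M.~Liu, X.~Dai, and J.~C.~S. Lui.
Demystifying online clustering of bandits: Enhanced exploration under
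stochastic and smoothed adversarial contexts.
In \emph{ICLR}, 2025. arXiv:2501.00891.

\bibitem[Stankovic(2026)]{st}
N.~Stankovic.
Multifold confidence intervals in collaborative mean estimation (ColME)
using sample statistics.
arXiv:2603.01216, 2026.

\end{thebibliography}

\clearpage
\appendix

\section{Proofs}\label{a:proofs}

In this section $\alpha = \alpha(T)$ and
$q_{j,t} = \xb_t^\top M_{j,t-1}^{-1}\xb_t$. By \eqref{e:range},
$q_{j,t} \in [0,1]$.

\medskip
\noindent\textbf{Proof of Theorem~\ref{t:main}.}
Call a round $t \leq T$ \emph{late} if $t > H+1$. The other rounds
contribute at most $2(H+1)$ to the regret.

\smallskip
\emph{Step 1: Neighborhoods.}
Let $t$ be late and $\bx \in C_t$. The served user is always updated
and $t-1 > H$, so for every $j$,
\[
M_{j,t-1} \;\succeq\; I + \sum_{s \leq t-1\,:\,i_s = j}\xb_s\xb_s^\top
\;\succ\; \frac{16\alpha^2}{\gamma^2}\,I,
\qquad\text{and hence}\qquad
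\CB_{j,t-1}(\bx) < \frac{\gamma}{4}.
\]
Thus each interval $J_{j,t}(\bx)$ is shorter than $\gamma/2$, and by
\eqref{e:conf} it contains the expected payoff $\bu_j^\top\bx$. If two
of these intervals meet, the two expected payoffs differ by less than
$\gamma$, so they are equal by the gap assumption. Conversely, a common
expected payoff lies in both intervals. Therefore
$\hN_t(\bx) = N_{i_t}(\bx)$, and the update rule gives $A_t = N_t$.

\smallskip
\emph{Step 2: Regret of a late round.}
By Step~1, every interval entering the score $S_t(\bx)$ contains
$\bu_{i_t}^\top\bx$. So $S_t(\bx) - \bu_{i_t}^\top\bx$ lies between $0$
and the average length of those intervals. Since $\xb_t$ has the
largest score,
\begin{equation}\label{e:inst}
r_t \;\leq\; S_t(\bx_t^*) - \bu_{i_t}^\top\xb_t
\;\leq\; S_t(\xb_t) - \bu_{i_t}^\top\xb_t
\;\leq\; \frac{2\alpha}{|N_t|}\sum_{j \in N_t}\sqrt{q_{j,t}} .
\end{equation}

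\emph{Step 3: Summation.}
Let $P = \{(j,t) : t \text{ is late},\ j \in N_t\}$. By Step~1, user
$j$ is updated in round $t$ whenever $(j,t) \in P$. For $M \succ 0$ and
$\bv = M^{-1/2}\bx$ we have
$\det(M + \bx\bx^\top)/\det M = \det(I + \bv\bv^\top) = 1 + \|\bv\|^2$.
So an update of user $j$ in any round $t$, late or not, multiplies that
user's determinant by $1 + q_{j,t} \geq 2^{q_{j,t}} \geq 1$, by
convexity of $2^q$ on $[0,1]$. All determinants start at $1$, so with
\eqref{e:range} we get
\[
\sum_{(j,t) \in P} q_{j,t}
\;\leq\; \sum_{j \in \scU}\log_2\det M_{j,T}
\;\leq\; nd\,\log_2(1+T).
\]
Each late round $t$ occurs in exactly $|N_t|$ pairs of $P$. By
\eqref{e:inst} and the Cauchy--Schwarz inequality over $P$,
\[
\sum_{t\text{ late}} r_t
\;\leq\; 2\alpha\sqrt{\sum_{(j,t) \in P} q_{j,t}}\,
\sqrt{\sum_{(j,t) \in P}\frac{1}{|N_t|^2}}
\;\leq\; 2\alpha\sqrt{nd\,\log_2(1+T)\sum_{t=1}^T\frac{1}{|N_t|}} .
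\]
This proves the theorem. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Corollary~\ref{c:orig}.}
Taking $t = 0$ and $\bx = \bu_j$ in \eqref{e:conf} gives
$\alpha \geq 1$. If $T = H = 1$, the claim follows from $r_1 \leq 2$.
Now let $T \geq 2$, and let $Q$ be the square root in the corollary.
Since $|N_t| \leq n$, we have $Q \geq \sqrt{2\log 2} > 1$. Also
$\log_2(1+T) \leq 2\log_2 T \leq 4\log T$. Theorem~\ref{t:main}
therefore gives\footnote{For $T \geq 2$ it is enough to assume
\eqref{e:conf} for $t \geq 1$. The proof of Theorem~\ref{t:main} does
not use $t = 0$. Moreover
$\|\bw_{j,1}\| \leq \|\xb_1\|/(1+\|\xb_1\|^2) \leq 1/2$, so the case
$t = 1$ gives $\alpha \geq 1/2$, and then
$2H + 2 + 4\alpha Q \leq 4\alpha H + 8\alpha Q$.}
\[
\sum_{t=1}^T r_t \;\leq\; 2H + 2 + 4\alpha Q
\;\leq\; 2\alpha H + 6\alpha Q \;\leq\; 9\alpha\,(cnH + Q),
\]
which is the stated bound. \hfill$\Box$

\section{Tightness of the Hardness Term}\label{a:tight}

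This example is not needed for the proofs above. Fix
$\epsilon \in (0,1)$, and take $n = 2$, $d = 1$, $u_1 = u_2 = -1$,
$\gamma = 1$ and the constant exploration parameter
$\alpha = 2/\epsilon$. In every round let $i_t = 1$ and
$C_t = \{1,\ \epsilon-1\}$, with noiseless payoffs. The gap assumption
holds because the users are identical. User~2 is never served and
$1 \leq 16\alpha^2$, so $H = T$.

We show by induction that CAB always recommends the item $1$, and that
after $k$ rounds
\[
M_{1,k} = 1+k, \qquad w_{1,k} = -\frac{k}{1+k}, \qquad
M_{2,k} = 1, \qquad w_{2,k} = 0 .
\]
This is the initial state for $k = 0$. Any such state satisfies
\eqref{e:conf}, because $|u_j - w_{j,k}| = 1/M_{j,k}$ and
$\alpha \geq 1$. Both users' intervals for an item $x$ therefore
contain $-x$, so $\hN_{k+1}(x) = \{1,2\}$. It follows that
\[
2\bigl(S_{k+1}(1) - S_{k+1}(\epsilon-1)\bigr)
= -\frac{k}{1+k}\,(2-\epsilon)
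+ \alpha\epsilon\Bigl(1 + \frac{1}{\sqrt{1+k}}\Bigr)
> -2 + \alpha\epsilon = 0 .
\]
So CAB recommends the item $1$ and observes $-1$. User~1 is updated.
User~2 is not, since $\CB_{2,k}(1) = \alpha \geq \gamma/4$. This
completes the induction.

Every round has regret $2-\epsilon$, so the total is $(2-\epsilon)H$.
For fixed $\epsilon$, the other terms in Theorem~\ref{t:main} are
$O(\sqrt{T\log T})$. Letting $T \to \infty$ and then $\epsilon \to 0$
shows that the coefficient of $H$ cannot be smaller than $2$.

\end{document}
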